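\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kde}{\mathrm{KDE}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\poly}{\mathsf{poly}}

\title{Coreset Exponents for Product Kernel Density Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phillips and Tai gave two constructions of coresets that preserve a kernel density estimate within $L_\infty$ error $\eps$. One uses positive definiteness and has size $O(1/\eps^2)$ in every dimension $d$. The other uses the product form of the Gaussian and has size near-linear in $1/\eps$ for constant $d$. We determine how far these bounds extend over the product kernels $\prod_j g(x_j-p_j)$ with $g$ even and unimodal.

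Coresets of size $\poly(d)/\eps^{1+o(1)}$ exist if and only if $g$ is positive definite. Otherwise every data structure needs $1/\eps^{1+\Omega(1)}$ bits, already in dimension $O(\log\frac1\eps)$. The optimal exponent of $1/\eps$ for dimension-free coresets equals an explicit order $q\in[2,\infty]$ of $g$. It is $2$ for the Epanechnikov kernel, $3$ for the tricube kernel, and $\infty$ for every truncated Gaussian.

The two regimes are linked. If factors $\poly(d)$ are allowed, the exponent $2$ of random sampling can be improved exactly when $q$ is finite. The optimal exponent then lies in $[\frac{2q}{q+2},2)$, and both ends of this interval are best possible for every $q$.
\end{abstract}

\section{Introduction}

A standard way to smooth multivariate data is to choose a kernel on the line and multiply one copy of it for each coordinate~\cite{Sco92}. Many of the classical choices, including the Epanechnikov, biweight and tricube kernels, are not positive definite. Algorithms for such kernels remain of interest~\cite{WLC26}, but the theory of coresets has concentrated on the positive definite case.

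Phillips and Tai~\cite{PT18a} obtained small coresets for the Gaussian kernel from two separate properties. Positive definiteness gives size $O(1/\eps^2)$ in every dimension. The product form reduces the problem to rectangle discrepancy, which gives size $O(\frac1\eps\log^{d-1/2}\frac1\eps)$ for constant $d$. The second argument applies to all the classical product kernels, because a unimodal function is an average of indicators of intervals.

We ask what the product form gives by itself. Can the exponential dependence on $d$ in the second bound be made polynomial? If not, can one at least improve on random sampling? And does the dimension-free bound survive? We answer these questions for every such kernel, at the level of the exponent of $1/\eps$.

\paragraph{Formal definitions.}
A \emph{profile} is an even function $g:\R\to[0,1]$ that is non-increasing on $[0,\infty)$, is continuous at $0$ with $g(0)=1$, and tends to $0$ at infinity. It is \emph{positive definite} if all matrices $(g(t_i-t_j))_{i,j}$ are positive semidefinite. Its \emph{product kernel}, and the kernel density estimate of a finite multiset $P\subset\R^d$, are
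\[
K(x,p)=\prod_{j=1}^d g(x_j-p_j),\qquad \kde_P(x)=\frac1{|P|}\sum_{p\in P}K(x,p).
\]
An \emph{$\eps$-kernel coreset} is a multiset $Q$ of points of $P$ with $\|\kde_P-\kde_Q\|_\infty\le\eps$. A \emph{weighted} coreset may replace $\kde_Q$ by $\sum_{p\in Q}w_pK(\cdot,p)$, with any real weights. For $0<\eps<1$, let $\size(d,\eps)$ be the least $k$ such that every $P\subset\R^d$ has an $\eps$-kernel coreset of at most $k$ points. We study the two exponents
\begin{align*}
\alpha(g)&=\inf\{a : \size(d,\eps)\le Cd^{C}\eps^{-a}\text{ for some $C$ and all }d,\eps\},\\
\beta(g)&=\inf\{b : \size(d,\eps)\le C\eps^{-b}\text{ for some $C$ and all }d,\eps\},
\end{align*}
where $\inf\emptyset=\infty$. Constants may depend on $g$ and on fixed exponents, but never on $d$, $\eps$ or the points. Our upper bounds are for unweighted coresets, and the lower bounds we construct allow weights.

Write $\psi=1-g$. For $0<\kappa\le1/2$, consider the condition that for some constant $C_0$,
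\begin{equation}\label{eq:H}
\psi(s+t)-\psi(s)\le C_0\,\psi(t)^{\kappa}\,\psi(s+t)^{1-\kappa}\qquad\text{for all }s,t\ge0.
\end{equation}
It becomes weaker as $\kappa$ decreases, since $\psi(t)\le\psi(s+t)$. The \emph{order} $q=q(g)\in[2,\infty]$ is the infimum of $1/\kappa$ over those $\kappa$ for which it holds. Conditions of this form appear in the work of Mac\'ias and Segovia on quasi-metrics~\cite{MS79}.

\paragraph{Relationship between the order and the shape of the profile.}
Take $s=t$ in \eqref{eq:H}, with $\psi(2t)>0$. The ratio $\rho=\psi(t)/\psi(2t)$ then satisfies $1\le(1+C_0)\rho^\kappa$. So if $q<\infty$, there is a constant $D\ge1$ with
\begin{equation}\label{eq:doubling}
\psi(2t)\le D\psi(t)\quad\text{for all }t,\qquad\text{and hence}\qquad \psi(t)>0\quad\text{for }t\ne0.
\end{equation}
In particular, a profile with a flat top has order $\infty$.

For the other common profiles there are $a,t_0>0$, with $g(t_0)>0$, such that $\psi(t)=\Theta(t^a)$ and $\psi'(t)=O(t^{a-1})$ on $(0,t_0]$. Let $h\in[0,1]$ be the supremum of the H\"older exponents of $g$ on $[t_0/2,\infty)$. Then
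\begin{equation}\label{eq:order}
q=\max\{2,\,a/h\}.
\end{equation}
Indeed, if $t\ge\min\{s,t_0/2\}$, then $\psi(s+t)=O(\psi(t))$ and \eqref{eq:H} is automatic. If $t<s\le t_0/2$, its left side is $O(ts^{a-1})$, which suffices when $a\kappa\le1$. In the remaining range $t<t_0/2<s$, it says exactly that $g$ is $a\kappa$-H\"older. So the order compares the flatness of the peak with the steepness of the flanks.

\subsection{Known Results on KDE Coresets}
Table~\ref{tbl:compare} lists the bounds closest to ours.

\begin{table}[t]
\centering\small
\begin{tabular}{|r|c|l|}
\hline
Paper & Coreset Size & Restrictions\\ \hline
\cite{JKPV11} & $O(d/\eps^2)$ & radial, non-increasing\\
\cite{LLB15,LMST15,PT18a} & $O(1/\eps^2)$ & positive definite\\
\cite{PT18a} & $O(\frac1\eps\log^{d-1/2}\frac1\eps)$ & constant $d$; the proof covers product kernels\\
\cite{PT18b} & $O(\sqrt{d\log(1/\eps)}/\eps)$ & positive definite, Lipschitz, decaying\\
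\cite{PT18a,PT18b} & $\Omega(\min\{\sqrt d/\eps,1/\eps^2\})$ & radial, somewhere-steep\\ \hline
\textbf{New Result} & $O((\sqrt{d\log(2d/\eps)}/\eps)^{\alpha})$ & product kernels; $\alpha<2$ iff $q<\infty$\\
\textbf{New Lower Bound} & $\Omega(1/\eps^{a})$ for all $a<\alpha$ & $d=O(\log\frac1\eps)$; $\alpha>1$ unless positive definite\\
\textbf{New Tight Exponent} & $\beta=q$ & product kernels, $d$ unrestricted\\ \hline
\end{tabular}
\caption{Sizes of $\eps$-kernel coresets.\label{tbl:compare}}
\end{table}

\paragraph{Halving approaches.}
Phillips~\cite{Phi13} used discrepancy to treat Lipschitz kernels in constant dimension. His exponent $2d/(d+2)$ tends to $2$ as $d$ grows. Phillips and Tai~\cite{PT18b} later made the dependence on $d$ polynomial for positive definite kernels, by observing that their matrices have $\gamma_2$ norm $1$. Refinements for the Gaussian and related kernels appear in~\cite{KL19,Tai22,BR23}. Karnin and Liberty~\cite{KL19} also treat analytic functions of the squared distance on bounded domains, and Charikar, Kapralov and Waingarten~\cite{CKW24} use factorizations adapted to regions of space. These results do not improve on sampling for the product Epanechnikov kernel in high dimension.

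\paragraph{Sampling and iterative approaches.}
Joshi et al.~\cite{JKPV11} bound the size of a random sample through the VC-dimension of the super-level sets. For positive definite kernels, both sampling~\cite{LMST15} and kernel herding~\cite{LLB15,PT18a} give dimension-free bounds, by arguments in a Hilbert space.

\paragraph{Lower bounds.}
For continuous kernels, the lower bounds of~\cite{PT18a,PT18b} exclude neither $\poly(d)/\eps$ nor $O(1/\eps^2)$. More is known for the box kernel, whose queries on the Boolean cube are conjunctions. Following Chazelle and Lvov~\cite{CL01}, Matou\v{s}ek, Nikolov and Talwar~\cite{MNT} determined the exponential growth rate of the hereditary discrepancy of subcubes, using Kronecker powers. The value $\alpha=2$ for the box kernel is essentially contained in lower bounds for itemset sketches~\cite{LMTU16}, which build on~\cite{KRSU10}. Exponents above $2$ are also familiar from linear functionals on $\ell_p$ balls~\cite{Gur01}.

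\subsection{Our Results}
We prove three statements about an arbitrary profile $g$. Table~\ref{tbl:kernels} gives examples.

First, in Section~\ref{sec:kron}, we show that $\alpha=1$ if and only if $g$ is positive definite. Moreover, the exponent $\alpha$ is forced already in dimension $O(\log\frac1\eps)$, and on every data structure. So without positive definiteness, an overhead exponential in $d$ is unavoidable in a near-linear bound such as the rectangle bound of~\cite{PT18a}. This part combines known tools from~\cite{MNT,NTZ13,PT18b}.

Second, $\beta=q$. The upper bound is in Section~\ref{sec:schur} and the lower bound is in Section~\ref{sec:LB}. Thus the dimension-free exponent $2$ extends to the Epanechnikov kernel, but it fails for the tricube kernel and even for the analytic profile $\exp(-t^4)$.

Third, in the same two sections, we show that $\alpha=2$ if $q=\infty$, and that $\frac{2q}{q+2}\le\alpha<2$ otherwise. We construct profiles of each finite order that approach either end. As a consequence, \emph{the exponent of random sampling can be improved in logarithmic dimension if and only if dimension-free coresets of polynomial size exist}. The upper bound is the main technical step. We do not determine the numerical value of $\alpha$ for any kernel with $1<\alpha<2$.

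\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Kernel & Profile $g(t)$ & $\beta=q$ & $\alpha$\\ \hline
Gaussian, Laplace, triangle & $e^{-t^2}$, \ $e^{-|t|}$, \ $(1-|t|)_+$ & $2$ & $1$\\
Epanechnikov & $(1-t^2)_+$ & $2$ & in $(1.037,2)$\\
tricube & $(1-|t|^3)_+^3$ & $3$ & in $[6/5,2)$\\
exponential power, $a>2$ & $e^{-|t|^a}$ & $a$ & in $[\frac{2a}{a+2},2)$\\
truncated Gaussian & $e^{-t^2}\one[|t|\le T]$ & $\infty$ & $2$\\
box, trapezoid & flat top & $\infty$ & $2$\\ \hline
\end{tabular}
\caption{Exponents of some product kernels. The orders come from \eqref{eq:doubling} and \eqref{eq:order}.\label{tbl:kernels}}
\end{table}

\section{Analysis of Kronecker Powers for $\eps$-Kernel Coresets}
\label{sec:kron}

We begin by expressing $\alpha$ through matrices. Let $\|Z\|_r$ be the Schatten norm of a matrix $Z$, that is, the $\ell_r$ norm of its singular values. Let $\circ$ denote the entrywise product. The norm $\gamma_2(M)$ is the least value of $\max_x\|u_x\|\cdot\max_p\|v_p\|$ over all Euclidean factorizations $M(x,p)=\langle u_x,v_p\rangle$. We use the following facts about an $m\times n$ matrix $M$; see~\cite{MNT}.
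\begin{itemize}
\item[(G1)] The norm $\gamma_2$ does not increase on passing to a submatrix. For a block-diagonal matrix it is the maximum over the blocks. Also $\max|M|\le\gamma_2(M)\le\sqrt n\max|M|$.
\item[(G2)] $\gamma_2(M\otimes M')=\gamma_2(M)\gamma_2(M')$~\cite{LSS08}. Hence $\gamma_2(M\circ M')\le\gamma_2(M)\gamma_2(M')$.
\item[(G3)] $\gamma_2(M)$ is the maximum of $\|M\circ uv^T\|_1$ over non-negative unit vectors $u,v$~\cite{LSS08}.
\item[(G4)] Some $\chi\in\{\pm1\}^n$ has $\|M\chi\|_\infty=O(\sqrt{\log 2m})\,\gamma_2(M)$. This rests on Banaszczyk's theorem~\cite{Ban98}.
\end{itemize}
Suppose the rows of $M$ are indexed by $\sigma\in\{\pm1\}^n$. Since $\E_\sigma\|\sum_i\sigma_iv_i\|^2=\sum_i\|v_i\|^2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:rad}
\Big|\E_\sigma\sum_{i}\sigma_iM(\sigma,i)\Big|\le\sqrt n\,\gamma_2(M).
\end{equation}

A \emph{kernel matrix} is a matrix $(K(x,p))_{x\in X,p\in P}$, for finite $X,P\subset\R^d$ and any $d$. Concatenating coordinates shows that a Kronecker product of kernel matrices is a kernel matrix. Define
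\[
\theta=\theta(g)=\sup\Big\{\frac{\log\gamma_2(M)}{\log n} : M\text{ is a kernel matrix with $n\ge2$ columns}\Big\}.
\]
By (G1), $0\le\theta\le1/2$. If $\gamma_2(M)=O(n^\tau)$ for all kernel matrices, then applying this bound to Kronecker powers gives $\theta\le\tau$.

The next lemma is the halving argument of~\cite{PT18b}, with a discretization that needs no continuity.

\begin{lemma}\label{lem:halve}
$\size(d,\eps)=O\big((\sqrt{d\log(2d/\eps)}/\eps)^{1/(1-\theta)}\big)$.
\end{lemma}
\begin{proof}
Let $|P|=n$, and round $g$ down to multiples of $1/(nd)$. By unimodality, the rounded value of $g(x_j-p_j)$ changes at most $2nd$ times as $x_j$ increases. So each axis splits into at most $3n^2d$ intervals on which these values are constant for all $p\in P$. Choose one query from each product of such intervals. For every $x\in\R^d$, one of these at most $(3n^2d)^d$ queries $x'$ satisfies $|K(x,p)-K(x',p)|\le1/n$ for all $p\in P$.

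Add an all-ones row to the resulting kernel matrix and apply (G4). We obtain a coloring $\chi$ for which $|\sum_p\chi(p)|$ and $\sup_x|\sum_p\chi(p)K(x,p)|$ are at most $\Delta(n)=Cn^\theta\sqrt{d\log(2nd)}$. If $\Delta(n)<n$, the smaller color class is non-empty, and its KDE is within $2\Delta(n)/n$ of $\kde_P$.

Repeat this while more than $k$ points remain. The size at least halves in each round and $\theta\le1/2$, so the errors sum to $O(\Delta(k)/k)$. This is at most $\eps$ for some $k$ of the stated order.
\end{proof}

For the converse, call a point set $S$ \emph{$\lambda$-independent} if some finitely supported distribution on queries $x$ satisfies
\[
\E_x\Big(\sum_{p\in S}z_pK(x,p)\Big)^2\ge\lambda^2\|z\|^2\qquad\text{for all }z\in\R^S.
\]
Necessarily $\lambda\le1$. The condition bounds the least eigenvalue of a Gram matrix, so the Cartesian power $S^m$ is $\lambda^m$-independent.

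As in~\cite{NTZ13}, we find such sets by restricted invertibility. We use the following case of~\cite[Theorem~2]{SS12}. If $N$ vectors $y_i\in\R^k$ satisfy $\sum_iy_iy_i^T=I$, then some subfamily of at least $\lfloor k/4\rfloor$ of them has a Gram matrix with least eigenvalue at least $k/(4N)$. Let $H_n=\sum_{i\le n}1/i$.

\begin{lemma}\label{lem:RI}
Let $M$ be a kernel matrix with $n$ columns and $\gamma=\gamma_2(M)\ge8H_n$. Then some set $S$ of its column points is $\lambda$-independent, with $\lambda\sqrt{|S|}\ge\gamma/(12H_n)$.
\end{lemma}
\begin{proof}
By (G3) there are unit vectors $u,v$, with all $v_p^2=N_p/N$ rational, such that $\|M\circ uv^T\|_1\ge\gamma/2$. So for some $k$, the $k$th largest singular value of $M\circ uv^T$ satisfies $s_k\ge\gamma/(2kH_n)$. Since $s_k\le\|M\circ uv^T\|_2\le1$, we have $k\ge4$.

Let $a_p=(u_xM(x,p))_x$. Project onto the top $k$ left singular vectors and divide by the singular values. This defines a map $T$ into $\R^k$, of norm $1/s_k$, with $\sum_pv_p^2(Ta_p)(Ta_p)^T=I$. Apply the quoted theorem to the list containing $N_p$ copies of each $Ta_p/\sqrt N$. The selected vectors are linearly independent, so they come from a set $S$ of at least $k/8$ distinct points. For $z\in\R^S$,
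\[
\Big\|\sum_{p\in S}z_pa_p\Big\|\ge s_k\Big\|\sum_{p\in S}z_pTa_p\Big\|\ge\frac{s_k\sqrt k}2\|z\|.
\]
Thus $S$ is $\lambda$-independent for the distribution $(u_x^2)_x$, with $\lambda=s_k\sqrt k/2$. Finally $\lambda\sqrt{|S|}\ge ks_k/(2\sqrt8)\ge\gamma/(12H_n)$.
\end{proof}

\begin{theorem}\label{thm:alpha}
For every profile, $\alpha=1/(1-\theta)$. Moreover, let $1<a<\alpha$. For all small $\eps$ there is a set $P$ of $n=\Omega(1/\eps^a)$ points in dimension $O(\log\frac1\eps)$ with the following properties.
\begin{itemize}
\item Every weighted $\eps$-kernel coreset of $P$ has more than $n/2$ points.
\item Every encoding of the subsets $P'\subset P$ that determines $\kde_{P'}$ within $L_\infty$ error $\eps$ uses $\Omega(n)$ bits in the worst case.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:halve} gives $\alpha\le1/(1-\theta)$. No point can be omitted from a set of fewer than $1/\eps$ sufficiently distant points~\cite{Phi13}, so $\alpha\ge1$. It remains to construct $P$ for $1<a<1/(1-\theta)$.

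Put $\tau=1-1/a\in(0,\theta)$. Take a kernel matrix with $n_0\ge2$ columns and norm above $n_0^\tau$. After replacing it by a Kronecker power, we may assume that its norm is at least $12H_{n_0}n_0^\tau$. Lemma~\ref{lem:RI} gives a $\lambda$-independent set $S$ with $\lambda\sqrt{|S|}\ge n_0^\tau>1$. Hence $|S|\ge2$ and $\lambda\ge|S|^{\tau-1/2}$.

The set $P=S^m$ has $n=|S|^m$ points, lies in dimension $O(\log n)$, and is $n^{\tau-1/2}$-independent. Take the largest $m$ with $n^{\tau-1}>2\eps$, so that $n=\Theta(1/\eps^a)$.

If weights $w$ are supported on at most $n/2$ points, then $z_p=1/n-w_p$ has $\|z\|\ge1/\sqrt{2n}$. So the error is at least $n^{\tau-1}/\sqrt2>\eps$.

For the second property, the Gilbert--Varshamov argument gives $2^{\Omega(n)}$ subsets of size $\lfloor n/2\rfloor$ with pairwise symmetric differences at least $n/4$. Their uniform weight vectors are at Euclidean distance at least $n^{-1/2}$. So their KDEs differ by more than $2\eps$, and they need distinct encodings.
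\end{proof}

\begin{corollary}\label{cor:PD}
$\alpha(g)=1$ if and only if $g$ is positive definite.
\end{corollary}
\begin{proof}
If $g$ is positive definite, then so is $K$. It is then an inner product of unit vectors, and $\theta=0$. Otherwise some $n\times n$ matrix $M=(g(t_i-t_j))$ has a negative eigenvalue. By (G3), $\gamma_2(M)\ge\|M\|_1/n>\mathrm{tr}(M)/n=1$, so $\theta>0$.
\end{proof}

For the Epanechnikov profile, the points $-\frac12,0,\frac12$ give eigenvalues $1$ and $1\pm\frac34\sqrt2$. Hence $\theta\ge\log_3(\frac13+\frac1{\sqrt2})>0.036$ and $\alpha>1.037$.

\section{Product Kernel Coresets Bounded using Schur Multipliers}
\label{sec:schur}

In this section we assume $q<\infty$, and prove that $\alpha<2$ and $\beta\le q$. Define $\Psi(x,p)=\sum_j\psi(x_j-p_j)$. From $1-u\le e^{-u}$ and \eqref{eq:doubling},
\begin{equation}\label{eq:quasi}
K(x,p)\le e^{-\Psi(x,p)},\qquad \Psi(x,z)\le D\big(\Psi(x,y)+\Psi(y,z)\big).
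\end{equation}
A \emph{ball of radius $L$} is a set $\{x:\Psi(x,c)\le L\}$. We first bound kernel matrices inside one ball, independently of $d$, and then cover a general point set by balls.

Decomposing $g$ into intervals produces triangular matrices, whose $\gamma_2$ norm is logarithmic. We cannot afford this loss, since it is later exponentiated. So we work instead with the \emph{Schur multiplier norm}
\[
\|M\|_{(r)}=\max_{Z\ne0}\frac{\|M\circ Z\|_r}{\|Z\|_r},\qquad 1<r\le2,
\]
where $Z$ ranges over complex matrices. It is submultiplicative under $\circ$, and $\|M\|_{(2)}=\max|M|$. If $M$ has $n$ columns, then (G3) and H\"older's inequality give
\begin{equation}\label{eq:holder}
\gamma_2(M)\le n^{1-1/r}\|M\|_{(r)}.
\end{equation}
We need two classical theorems.
\begin{itemize}
\item[(S1)] The Riesz--Thorin and Stein interpolation theorems hold for Schatten norms~\cite{Sim05}. In particular, if $\frac1r=\frac\eta{r_0}+\frac{1-\eta}2$ with $0\le\eta\le1$, then $\|M\|_{(r)}\le\|M\|_{(r_0)}^\eta(\max|M|)^{1-\eta}$.
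\item[(S2)] (Macaev; see~\cite{GK70}.) For $r>1$, the triangular matrix $(\one[i<j])_{i,j}$ has $\|\cdot\|_{(r)}$ norm at most a constant $C_r$ that does not depend on its size.
\end{itemize}

\begin{lemma}\label{lem:BV}
If $|M(x,1)|+\sum_i|M(x,i+1)-M(x,i)|\le V$ in every row $x$, then $\|M\|_{(r)}\le C_rV$.
\end{lemma}
\begin{proof}
Each row of $M/V$ is a convex combination of vectors $\pm(\one[i\ge i_0])_i$. Choose one independently for each row. This writes $M/V$ as an average of matrices $(\one[i\ge i_0(x)])_{x,i}$ with signs attached to their rows. Such signs do not affect the norm. Now order the rows and columns together, placing row $x$ between columns $i_0(x)-1$ and $i_0(x)$. This exhibits each unsigned matrix as a submatrix of a triangular one, so (S2) applies.
\end{proof}

The next lemma lets us add over coordinates without losing a factor of $d$.

\begin{lemma}\label{lem:sum}
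Let $a_i(x),b_i(p)\ge0$, with $\sum_ia_i(x)\le L$ and $\sum_ib_i(p)\le L$ for all $x,p$. Then the matrix $M(x,p)=\sum_i\sqrt{a_i(x)b_i(p)}\,M_i(x,p)$ satisfies $\|M\|_{(r)}\le L\max_i\|M_i\|_{(r)}$.
\end{lemma}
\begin{proof}
Scale so that $L=1$. Let $A_i,B_i$ be diagonal with entries $a_i(x),b_i(p)$. Let $T_z$ send $Z$ to the block-diagonal matrix with blocks $A_i^{z/2}ZB_i^{z/2}$, where $0^z=0$.

For $\mathrm{Re}\,z=0$, the map $T_z$ is a contraction in the operator norm. For $\mathrm{Re}\,z=1$ it is a contraction in $\|\cdot\|_1$. To see this it suffices to take $Z=uv^*$, and then $\sum_i\|A_i^{1/2}u\|\|B_i^{1/2}v\|\le\|u\|\|v\|$ by Cauchy--Schwarz.

By Stein interpolation, $T_{1/r}$ is a contraction in $\|\cdot\|_r$, and $T_{1-1/r}$ is a contraction in the dual norm. The map $Z\mapsto M\circ Z$ is the composition of $T_{1/r}$, entrywise multiplication of the $i$th block by $M_i$, and the adjoint of $T_{1-1/r}$.
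\end{proof}

Call $r$ \emph{admissible} if $\frac12<\frac1r<\frac12+\frac1q$. For admissible $r$, the exponent $1-\frac1r$ in \eqref{eq:holder} ranges over $(\frac12-\frac1q,\frac12)$.

\begin{lemma}\label{lem:add}
Let $r$ be admissible, and let $X$ and $P$ lie in a common ball of radius $L$. Let $F:[0,1]\to\R$ be $1$-Lipschitz with $F(0)=0$. Then the matrix $\Phi(x,p)=\sum_jF(\psi(x_j-p_j))$ on $X\times P$ has $\|\Phi\|_{(r)}\le CL$, where $C$ depends only on $g$ and $r$.
\end{lemma}

The proof groups the coordinates by the ratio of $\psi(x_j)$ to $\psi(p_j)$. Lemma~\ref{lem:sum} is efficient when this ratio is near $1$. When the ratio is extreme, \eqref{eq:H} makes the entries small. Interpolation combines the two estimates.

\begin{proof}
Translate the center of the ball to $0$. Fix $\kappa<1/q$ with $\frac1r<\frac12+\kappa$, so that \eqref{eq:H} holds. Put $\varphi(t)=F(\psi(t))$ and
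\[
\xi(s,t)=\varphi(s-t)-\varphi(s)-\varphi(t).
\]
This function is symmetric and vanishes when $st=0$. By \eqref{eq:doubling}, the sets $I_k=\{t:2^{-k-1}<\psi(t)\le2^{-k}\}$ partition $\R\setminus\{0\}$. Therefore
\[
\Phi(x,p)=\sum_j\varphi(x_j)+\sum_j\varphi(p_j)+\sum_{\ell\in\mathbb Z}E_\ell(x,p),
\]
where
\[
E_\ell=\sum_{j,k}M_{j,k,\ell},\qquad M_{j,k,\ell}(x,p)=\one[x_j\in I_k,\ p_j\in I_{k+\ell}]\,\xi(x_j,p_j).
\]
The first two terms depend only on the row or only on the column, so each has norm at most $L$. By symmetry it suffices to bound $E_\ell$ for $\ell\ge0$.

Let $s\in I_k$ and $0<y\in I_{k+\ell}$. We claim that $\xi(s,\cdot)$ has total variation $O(2^{-k-\kappa\ell})$ on $[-y,y]$. The variation of $\varphi$ there is at most $2\psi(y)\le2^{1-k-\ell}$. If $y\le|s|$, then by \eqref{eq:H} the variation of $\varphi(s-\cdot)$ is at most
\[
\psi(|s|+y)-\psi(|s|-y)\le C_0\,\psi(2y)^\kappa\psi(2s)^{1-\kappa}\le C_0D\,2^{-k-\kappa\ell}.
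\]
If $y>|s|$, then $\ell=0$, and this variation is at most $2\psi(2y)\le2D\,2^{-k}$. The claim follows. Since $\xi(s,0)=0$, the same bound holds for $|\xi(s,t)|$ on $[-y,y]$.

Keep the columns with $p_j\in I_{k+\ell}$, and sort them by $p_j$. For any fixed $r_0\in(1,r)$, Lemma~\ref{lem:BV} gives $\|M_{j,k,\ell}\|_{(r_0)}=O(2^{-k-\kappa\ell})$. Now apply Lemma~\ref{lem:sum} to the matrices $2^{k+\ell/2}M_{j,k,\ell}$, indexed by $(j,k)$, with the weights
\[
a_{j,k}(x)=2^{-k}\one[x_j\in I_k],\qquad b_{j,k}(p)=2^{-k-\ell}\one[p_j\in I_{k+\ell}].
\]
Each family of weights sums to at most $2L$. This gives the first estimate below, and summing the entries directly gives the second:
\[
\|E_\ell\|_{(r_0)}=O\big(L\,2^{(1/2-\kappa)\ell}\big),\qquad \max|E_\ell|=O\big(L\,2^{-\kappa\ell}\big).
\]
By (S1), $\|E_\ell\|_{(r)}=O(L\,2^{(\eta/2-\kappa)\ell})$, where $\eta=(\frac1r-\frac12)/(\frac1{r_0}-\frac12)$. For $r_0$ close to $1$ we have $\eta/2<\kappa$, and the sum over $\ell$ is $O(L)$.
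\end{proof}

We cannot pass from sums to products by taking the logarithm of $g$, because $g$ may vanish. A generating function avoids this.

\begin{lemma}\label{lem:local}
Let $r$ be admissible. If $X$ and $P$ lie in a common ball of radius $L$, then their kernel matrix satisfies $\|M\|_{(r)}\le2e^{O(L)}$.
\end{lemma}
\begin{proof}
Define matrices $G_z$ and $\Lambda_k$ by
\[
G_z(x,p)=\prod_j\big(1-z\psi(x_j-p_j)\big)=\sum_{k\ge0}z^k\Lambda_k(x,p),
\]
so that $M=G_1$. Fix an admissible $r_0<r$. For $|z|=1/2$, the function $u\mapsto\log(1-zu)$ is $1$-Lipschitz on $[0,1]$. Apply Lemma~\ref{lem:add} to its real and imaginary parts, and exponentiate entrywise. Submultiplicativity gives $\|G_z\|_{(r_0)}\le e^{O(L)}$. By Cauchy's formula, $\|\Lambda_k\|_{(r_0)}\le2^ke^{O(L)}$.

On the other hand, $\Psi\le2DL$ on $X\times P$. So for every $R>0$,
\[
\max|\Lambda_k|\le(2DL)^k/k!\le R^{-k}e^{2DRL}.
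\]
Apply (S1), whose parameter $\eta$ is less than $1$ here, with a constant $R$ such that $2^\eta R^{\eta-1}\le1/2$. We get $\|\Lambda_k\|_{(r)}\le2^{-k}e^{O(L)}$. Summing over $k$ completes the proof.
\end{proof}

To remove the assumption on the radius, we use the ball-growing decomposition of graphs~\cite{Awe85,LS93}.

\begin{lemma}\label{lem:split}
For every $\tau>\frac12-\frac1q$ there is $c>0$ with the following property. Every kernel matrix with $n\ge2$ columns is a sum $M'+M''$ of matrices with disjoint supports, where $\gamma_2(M')=O(n^\tau)$, and $M''(x,p)=0$ whenever $\Psi(x,p)\le c\ln n$.
\end{lemma}
\begin{proof}
Choose an admissible $r$ and an integer $t$ with $1-\frac1r+\frac1t<\tau$. Let $L=c\ln n$. Join $p,p'\in P$ by an edge if $\Psi(p,p')\le2DL$.

We partition $P$ into clusters in phases. A phase starts with the set $U$ of unclustered points. While $U$ is non-empty, pick a point of $U$, and let $B_i$ be the set of points within $i$ steps of it in the graph induced on $U$. Some $i<t$ has $|B_{i+1}|\le n^{1/t}|B_i|$, since otherwise $|B_t|>n$. Make this $B_i$ a cluster, and delete $B_{i+1}$ from $U$. No edge joins two clusters of the same phase. Each phase clusters at least an $n^{-1/t}$ fraction of the remaining points, so there are $O(n^{1/t}\log n)$ phases.

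For a cluster $S$, let $X_S$ consist of the queries $x$ with $\Psi(x,p)\le L$ for some $p\in S$. By \eqref{eq:quasi}, the sets $X_S$ of one phase are disjoint. Also $S\cup X_S$ lies in a ball of radius $O(L)$, with a constant depending only on $D$ and $t$.

Let $M'$ keep the entries in the blocks $X_S\times S$, and let $M''$ keep the rest. Then $M''$ vanishes where required, and each phase contributes a block-diagonal matrix to $M'$. By (G1), \eqref{eq:holder} and Lemma~\ref{lem:local},
\[
\gamma_2(M')=O(n^{1/t}\log n)\cdot n^{1-1/r}\cdot n^{O(c)}.
\]
This is $O(n^\tau)$ when $c$ is small enough.
\end{proof}

\begin{theorem}\label{thm:upper}
If $q<\infty$, then $\alpha<2$. Moreover, for every $b>q$, a random sample $Q$ of $k$ points of $P$ has $\E\|\kde_P-\kde_Q\|_\infty=O(k^{-1/b})$ in every dimension. In particular $\beta\le q$.
\end{theorem}
\begin{proof}
Take $\tau<1/2$ in Lemma~\ref{lem:split}. By \eqref{eq:quasi}, the entries of $M''$ are at most $n^{-c}$. So $\gamma_2(M)=O(n^\tau+n^{1/2-c})$, which gives $\theta<1/2$ and $\alpha<2$.

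For the sampling bound we estimate the fat-shattering dimension. Points $p_i$ are \emph{$\delta$-shattered} if there are levels $y_i$ and, for each sign vector $\sigma$, a query $x_\sigma$ with $\sigma_i(K(x_\sigma,p_i)-y_i)\ge\delta$ for all $i$. Let $\mathrm{fat}(\delta)$ be the supremum of the sizes of such sets, over all dimensions. The levels lie in $[\delta,1-\delta]$. At the cost of a factor $O(\log\frac2\delta)$ in the number of points, we may assume that they all lie in $[y,2y]$ for some $y\in[\delta,1]$.

Name the points $p_0,\dots,p_n$, and keep only the queries with $\sigma_0=1$. Each of these has $\Psi(x_\sigma,p_0)\le\ln\frac1\delta$. The all-ones query satisfies this bound with every $p_i$ in place of $p_0$. So all the points and queries lie in a ball of radius $L=2D\ln\frac1\delta$.

Apply Lemma~\ref{lem:add} to $F(u)=-\frac y2\ln\max\{1-u,\frac y2\}$, which is $1$-Lipschitz. The resulting matrix $\Phi$ satisfies
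\[
\widetilde K(x,p):=e^{-2\Phi(x,p)/y}=\prod_j\max\{g(x_j-p_j),y/2\}.
\]
Thus $K\le\widetilde K\le\max\{K,y/2\}$. It follows that $\widetilde K(x_\sigma,p_i)$ is at least $y_i+\delta$ when $\sigma_i=1$, and at most $y_i-\delta/2$ when $\sigma_i=-1$. Taking logarithms,
\[
\sigma_i\Big(-\Phi(x_\sigma,p_i)-\frac y2\ln y_i\Big)\ge\frac y2\cdot\frac{\delta}{4y}=\frac\delta8.
\]
Sum over $1\le i\le n$ and average over $\sigma$. The terms containing $\ln y_i$ vanish. By \eqref{eq:rad} and \eqref{eq:holder},
\[
\delta n/8\le\sqrt n\,\gamma_2(\Phi)=O(L\,n^{3/2-1/r}).
\]
So $n^{1/r-1/2}=O(L/\delta)$ for every admissible $r$. Hence $\mathrm{fat}(\delta)=O(\delta^{-b})$ for every $b>q$.

Let $N(\delta)$ be the largest $\delta$-covering number of $\{K(x,\cdot)\}_x$ in $L_2(\mu)$, over probability measures $\mu$ on $P$. Mendelson and Vershynin~\cite{MV03} proved that $\log N(\delta)\le C\,\mathrm{fat}(c\delta)\log\frac2\delta$, with absolute constants, for every class of functions bounded by $1$. So $\log N(\delta)=O(\delta^{-b})$ for every $b>q$. Symmetrization and Dudley's chaining bound give, for any $\eta\in(0,1]$,
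\[
\E\|\kde_P-\kde_Q\|_\infty=O\Big(\eta+k^{-1/2}\int_\eta^1\sqrt{\log N(\delta)}\,d\delta\Big).
\]
Since $b>2$, taking $\eta=k^{-1/b}$ gives $O(k^{-1/b})$.
\end{proof}

\section{Lower Bounds for Product Kernel Coresets}
\label{sec:LB}

We now show that the order is a real obstruction. An \emph{$(n,b)$-cube} consists of points $p_1,\dots,p_n$ and queries $x_\sigma$, for $\sigma\in\{\pm1\}^n$, such that
\[
K(x_\sigma,p_i)=a_0+\sigma_ib_0\qquad\text{for all }\sigma,i,
\]
for some numbers $a_0$ and $b_0\ge b$. One cube gives a lower bound in both regimes.

\begin{lemma}\label{lem:cube}
The kernel matrix of an $(n,b)$-cube has $\gamma_2\ge b\sqrt n$. For $\eps<b/2$, every weighted $\eps$-kernel coreset of its points has more than $n/2$ points.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:rad}. For any $z\in\R^n$, one of the two choices $\sigma=\pm\mathrm{sign}(z)$ gives
\begin{equation}\label{eq:l1}
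\Big|\sum_iz_iK(x_\sigma,p_i)\Big|\ge b\sum_i|z_i|.
\end{equation}
If $z_i=1/n-w_i$ and at least half of the $w_i$ vanish, the right side is at least $b/2$.
\end{proof}

\paragraph{Construction.}
As in~\cite{PT18a}, the data points form a scaled standard basis. Our queries are the corners of a small cube around the origin. Fix $s,t\ge0$ with $A=\psi(s+t)>0$, and put
\[
p_i=(s+t/2)\,e_i,\qquad x_\sigma=(t/2)\,\sigma\qquad\text{in }\R^n.
\]
Then repeat every coordinate $m=\lceil1/(2A)\rceil$ times. This gives
\[
K(x_\sigma,p_i)=g(t/2)^{m(n-1)}\cdot\begin{cases}g(s)^m&\text{if }\sigma_i=1,\\ g(s+t)^m&\text{if }\sigma_i=-1.\end{cases}
\]
A flat peak keeps the first factor large even when $n$ is large. A steep flank separates the two cases. We measure these effects by
\[
\delta=\frac{\psi(t)}A,\qquad \omega=\frac{\psi(s+t)-\psi(s)}A.
\]
Both numbers lie in $[0,1]$, and \eqref{eq:H} says that $\omega\le C_0\delta^\kappa$.

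\begin{lemma}\label{lem:simplex}
If $n\delta\le1/2$, this construction is an $(n,\omega/16)$-cube in dimension $mn$.
\end{lemma}
\begin{proof}
We have $(m-1)A<1/2\le mA\le1$. By Bernoulli's inequality,
\[
g(t/2)^{m(n-1)}\ge1-mn\,\psi(t)\ge1-n\delta\ge1/2,
\]
and likewise $g(s+t)^{m-1}\ge1/2$, with $0^0=1$. Hence $g(s)^m-g(s+t)^m\ge m\,g(s+t)^{m-1}\,\omega A\ge\omega/4$. The two values of $K$ therefore differ by at least $\omega/8$.
\end{proof}

\paragraph{Analysis.}
We choose $s$ and $t$ where \eqref{eq:H} fails. If $q=2$ it may never fail, so that case needs a second construction.

\begin{lemma}\label{lem:exist}
If $1/q<\kappa\le1/2$, there are $(n,n^{-\kappa})$-cubes with $n$ arbitrarily large. If $q=2$, there are $(n,\Omega(n^{-1/2}))$-cubes for all odd $n$.
\end{lemma}
\begin{proof}
In the first case, for every $C\ge32$ there are $s,t$ with $A>0$ and $\omega>C\delta^\kappa$. If $\delta=0$, apply Lemma~\ref{lem:simplex} with any sufficiently large $n$. Otherwise take $n=\lfloor1/(2\delta)\rfloor$. Since $\delta<C^{-1/\kappa}$, we have $n\ge1/(4\delta)>C^{1/\kappa}/4$. Also $\omega/16\ge C(4n)^{-\kappa}/16\ge n^{-\kappa}$. Now let $C$ grow.

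In the second case, index the coordinates by $\zeta\in\{\pm1\}^n$. Put $p_i(\zeta)=h\zeta_i$ and $x_\sigma(\zeta)=h\,\mathrm{sign}\langle\sigma,\zeta\rangle$. These two points differ in a $(1-\sigma_i\rho)/2$ fraction of the coordinates, where $\rho=\frac1n\E|\sum_i\zeta_i|=\Omega(n^{-1/2})$. By continuity at $0$ and \eqref{eq:doubling}, some $h>0$ satisfies $0<-2^n\ln g(2h)\le1$. Repeat each coordinate $m$ times, where $z=-m2^n\ln g(2h)\in[1,2]$. Then $K(x_\sigma,p_i)=e^{-z(1-\sigma_i\rho)/2}$. This is a cube with $b_0=e^{-z/2}\sinh(z\rho/2)\ge\rho/(2e)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $g$ be a profile of order $q$.
\begin{itemize}
\item[(i)] $\alpha(g)=1$ if and only if $g$ is positive definite.
\item[(ii)] $\beta(g)=q$.
\item[(iii)] If $q=\infty$, then $\alpha(g)=2$. Otherwise $\frac{2q}{q+2}\le\alpha(g)<2$.
\item[(iv)] For each $q\in[2,\infty)$, the infimum of $\alpha$ over profiles of order $q$ is $\frac{2q}{q+2}$, and the supremum is $2$.
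\end{itemize}
\end{theorem}
\begin{proof}
Part (i) is Corollary~\ref{cor:PD}. Lemmas~\ref{lem:cube} and~\ref{lem:exist} give $\beta\ge q$ and $\theta\ge\frac12-\frac1q$. Together with Theorems~\ref{thm:alpha} and~\ref{thm:upper}, this proves (ii) and (iii).

For (iv), let $N\ge1$ and $\lambda\ge0$, and consider
\[
g_{N,\lambda}(t)=\exp\Big(-(1+\lambda)|t|-\min\big\{1,\,N(|t|-1)_+^{1/q}\big\}\Big).
\]
By \eqref{eq:order}, with $a=1$ and $h=1/q$, each of these profiles has order $q$.

As $N\to\infty$, the profiles $g_{N,0}$ converge pointwise to a profile with a jump. The limit has order $\infty$, so it has $\theta=1/2$. Each of its kernel matrices is a limit of kernel matrices of $g_{N,0}$. Hence $\theta(g_{N,0})\to1/2$, and the supremum is $2$.

For the infimum, fix $\tau>\frac12-\frac1q$. Apply Lemma~\ref{lem:split} to $g_{1,0}$, and put $\lambda=1/c$. A kernel matrix of $g_{1,\lambda}$ has the form $(M'+M'')\circ W$, where $W(x,p)=\exp(-\lambda\sum_j|x_j-p_j|)$. This Laplace kernel is positive definite, so $\gamma_2(M'\circ W)=O(n^\tau)$ by (G2).

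Since $1-g_{1,0}(t)\le2|t|$, every non-zero entry of $M''$ has $2\sum_j|x_j-p_j|>c\ln n$. There $W\le n^{-1/2}$, so $\gamma_2(M''\circ W)\le1$ by (G1). Thus $\theta(g_{1,\lambda})\le\tau$. Letting $\tau$ decrease to $\frac12-\frac1q$ completes the proof.
\end{proof}

For a general profile, the lower bound in (ii) holds along a sequence of values of $\eps$. For concrete profiles, Lemma~\ref{lem:simplex} gives more:
\begin{equation}\label{eq:all}
\text{for every $n$ there is an $(n,\Omega(n^{-1/q}))$-cube in dimension $O(n)$.}
\end{equation}
For the tricube profile, take $s=1/2$ and $t=\Theta(n^{-1/3})$. It therefore needs $\Omega(1/\eps^3)$ points for every small $\eps$. For $g_{N,\lambda}$, take $s=1$ and $t=\Theta(1/n)$. For a profile with a jump, take a short interval $[s,s+t]$ around the jump. In these cases we can also track the dependence on $d$. Below, $2q/(q+2)$ means $2$ when $q=\infty$.

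\begin{theorem}\label{thm:joint}
Suppose \eqref{eq:all} holds, and fix an integer $k\ge1$. There is $c>0$ such that, for all large $d$ and $d^{-k}\le\eps\le c\,d^{-1/q}$,
\[
\size(d,\eps)=\Omega\Big(\big(\sqrt d/\eps\big)^{2q/(q+2)}\Big).
\]
\end{theorem}
\begin{proof}
Let $N^*=(c\sqrt d/\eps)^{2q/(q+2)}$ with $c\le1$, so that $d\le N^*\le d^{2k+1}$. Let $P$ be the Cartesian product of $2k+2$ cubes from \eqref{eq:all}. The first has $n=\Theta(d)$ points and each of the others has between $1$ and $n$, where $n$ is small enough that $P$ fits in $\R^d$. For large $d$ we can choose these sizes so that $|P|=nn'\in[N^*/2,N^*]$.

Write a point of $P$ as $(p_i,p')$, with $p_i$ in the first cube. Given weights $w$ supported on at most half of $P$, put $z=1/|P|-w$. Then $\sum|z_{i,p'}|\ge1/2$. Let $x'$ be a product of independent uniform queries of the last $2k+1$ cubes, and put $Z_i=\sum_{p'}z_{i,p'}K(x',p')$.

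Each $Z_i$ is a multilinear polynomial of degree at most $2k+1$ in independent signs. Its coefficients of degree $2k+1$ are $b'z_{i,p'}$, for a common factor $b'=\Omega((n')^{-1/q})$. For polynomials of bounded degree, hypercontractivity gives $\E|Z_i|=\Omega((\E Z_i^2)^{1/2})$~\cite{OD14}. So, by Cauchy--Schwarz,
\[
\E\sum_i|Z_i|=\Omega(b')\sum_i\Big(\sum_{p'}z_{i,p'}^2\Big)^{1/2}=\Omega\big(b'/\sqrt{n'}\big).
\]
Fix an $x'$ that attains at least this expectation, and apply \eqref{eq:l1} to the first cube. Some query has error
\[
\Omega\big(n^{-1/q}b'/\sqrt{n'}\big)=\Omega\big(\sqrt d\,|P|^{-1/2-1/q}\big)=\Omega(\eps/c).
\]
The implied constants do not depend on $c$, so this exceeds $\eps$ for small $c$. Hence every coreset has more than $|P|/2$ points.
\end{proof}

In this range, the upper bound of Lemma~\ref{lem:halve} is therefore tight up to a logarithmic factor for every profile with a jump, where the lower bound is $\Omega(d/\eps^2)$. For $g_{1,\lambda}$ with $\lambda$ large, it is tight up to an arbitrarily small power of $d/\eps$.

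\end{document}
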